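# Tight Limits of Private Hints for Improving Spot-Checking: Application to Peer Grading Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*— Spot-checking (SC) rewards a peer grader when the instructor checks an assignment and finds that he worked on it. The OptSC model of Wang, An, and Jiang optimizes publicly known checking probabilities under a budget. This article determines how much more the same rewards can achieve if the instructor commits to private hints, sent before grading, about what will be checked. We use the exact accuracy for binary grades, independent peers, and optimal aggregation of the diligent grades. With $l$ graders per assignment, hints reduce the required budget by at most a factor of $l$, up to one check, and this is tight. Our main results fix the checking probabilities and determine the worst-case fraction of the peers' optimal contribution that can be retained when hints leak. If each grader sees exactly $k$ other hints, this fraction is $1/(k+1)$. Secret sharing attains it without knowing who sees what, whereas one-bit recommendations retain exactly $k^k/(k+1)^{k+1}$. For unknown coalitions of one or two graders, the fraction is $\sqrt2-1$. Finally, suppose that hints do not leak but are chosen without knowing reliabilities, with the odds of each effort threshold known within a factor of $R$. Then the fraction is $1-e^{-1/(1+\ln R)}$.**

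***Index Terms*— Bayesian persuasion, crowdsourcing, lower bounds, peer grading systems (PGSs), spot-checking.**

## I. Introduction

Peer grading lets a large class evaluate itself, provided that the students make an effort. SC pays for this effort on the assignments that the instructor checks. Wang, An, and Jiang [1] introduced OptSC, the problem of allocating a checking budget when peers differ in reliability and cost. In their model, a peer works when the checking probability reaches his threshold. They approximate the best allocation for a lower bound on accuracy, and they also study uncertain parameters.

Even an exact solution of OptSC leaves one resource unused. A peer responds to his *belief* about being checked, and the graders of an assignment need not hold the same belief. The instructor can alert all $l$ graders when she will check, and alert just one of them when she will not. Each check then makes $l$ alerts credible, and these alerts can be spent on different unchecked assignments.

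Private hints have an evident weakness, because students talk to each other. An alerted peer who meets an unalerted one learns that no check is coming. Since SC is meant to resist collusion, the central question is how much of the gain survives such leaks.

We keep the rewards and peer behavior of [1], and we allow every mechanism that draws its checks and hints before grading. Section III gives the assumptions. The contributions are the following.

1) We bound the possible improvement over OptSC. Any accuracy reached with hints and budget $K$ can be reached without hints with budget $lK+1$, and the factor $l$ is tight. For every reliability profile, we also find the largest advantage of private over public hints.

2) For fixed checking probabilities and exactly $k$ leaks per grader, the best guarantee is exactly $1/(k+1)$ of the peers' leak-free contribution. The impossibility result covers arbitrary hints. One-bit recommendations lose a further factor of exactly $(1+1/k)^k$.

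3) If the graders form unknown coalitions of size one or two, the best guarantee is exactly $\sqrt2-1$.

4) Without leaks, we find the best guarantee for hints chosen with unknown reliabilities and interval uncertainty about thresholds. Here the checking probabilities are given, and the true reliabilities are available for aggregation.

Section II discusses earlier work, Section III gives the model, and Section IV provides tools and an example. Sections V, VI, and VII treat private hints, leaks, and uncertainty. Section VIII concludes.

## II. Related Work

### A. Spot-Checking

Jurca and Faltings [2] and Gao *et al.* [3] use trusted evaluations to remove uninformative equilibria. Zarkoob *et al.* [4] reduce the checking workload by letting checks depend on the reports. OptSC [1] maximizes accuracy with checks that do not depend on the reports, and we retain that restriction.

### B. Private Persuasion

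Hints are a form of Bayesian persuasion [5]. Disclosing information about enforcement was studied by Lazear [6] and by Hernández and Neeman [7]. Private persuasion of many receivers is due to Arieli and Babichenko [8], and Proposition 1 below is the characterization of [8], [9] in our notation.

Dughmi and Xu [10] separate private from public signals, and the example in Section IV-C adapts theirs. Using the correlation gap [11], they also show that independent signals achieve $1-1/e$ for submodular objectives and known thresholds. Exact grading accuracy is not submodular, so that theorem does not apply to it.

### C. Leakage and Uncertainty

The closest work on leaks is by Haghtalab, Qiao, and Yang [12]. For submodular and fractionally subadditive objectives, they prove a loss of $\Theta(k)$ for recommendations that must remain persuasive under $k$ leaks. When receivers best respond to random leaks, in their $k$-broadcast and $k$-Erdős–Rényi models, they bound the loss for these objectives by $O(k)$. Their lower bound for $k$-broadcast covers a restricted class of schemes, called prefix-based. They also observe that recommendations need not be optimal under leaks.

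Babichenko *et al.* use secret sharing for persuasion over known communication channels [13]. They obtain logarithmic guarantees for a single receiver with unknown utility in [14]. Our mechanisms borrow both ideas.

In summary, we obtain exact constants where [12] gives orders of magnitude, we prove impossibility for unrestricted hints, and we determine how much recommendations lose. We also extend the guarantee of [10] to exact accuracy and uncertain thresholds, with a matching bound.

## III. Model

There are $n$ peers and $n$ assignments. Each assignment has $l$ graders, and each peer grades $l$ assignments. The true qualities are independent and uniform on $\{-1,1\}$. We write $[l]=\{1,\dots,l\}$.

*Peers:* A diligent peer $i$ grades correctly with probability $p_i\in(1/2,1]$, independently of everything else. Let $w_i=2p_i-1$. Working on assignment $j$ costs him $c_{ij}$ and earns him $r_{ij}$ if $j$ is checked. As in [1], he is diligent exactly when his probability that $j$ is checked is at least $\theta_{ij}=c_{ij}/r_{ij}$. We assume that $0<\theta_{ij}<1$.

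A peer who does not work earns nothing, and we assume that he leaves the grade blank. This plays the role of the zero weight given to such grades in [1]. It is a substantive assumption only in Sections VI and VII, where the instructor cannot predict who works.

*Instructor:* The instructor commits to a *mechanism*, which is a joint distribution of the checked set and one private hint per peer. This distribution is independent of the qualities and the grading errors. If $x_j$ is the probability that $j$ is checked, the budget constraint is $\sum_jx_j\le K$. Peers update their beliefs by Bayes' rule. An *OptSC policy* is a mechanism without hints.

On an unchecked assignment, the grades of the diligent set $S$ are aggregated by the optimal weighted majority rule [15]. Its accuracy is $(1+f(S))/2$, where $f(S)$ is the total variation distance between the laws of these grades under the two qualities. The function $f$ is monotone and subadditive, with $f(\emptyset)=0$, $f(\{i\})=w_i$, and $f\le1$. The standard Hellinger bound gives

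$$f(S)^2\le 1-\prod_{i\in S}(1-w_i^2)\le\sum_{i\in S}w_i^2. \tag{1}$$

*Instructor's Objective:* The instructor maximizes the average accuracy. Fix one assignment, with graders $[l]$ and checking probability $x\in(0,1)$, and drop the index $j$. Let $\mathbb P_1$ and $\mathbb P_0$ denote probabilities given that it is checked and unchecked, respectively. The peers' contribution, or *value*, is

$$v=\mathbb E_0 f(S).$$

Checked assignments are graded correctly, so the error probability is $(1-x)(1-v)/2$.

Once the checking probabilities are fixed, assignments can be analyzed separately. For upper bounds on $v$, we regard everything sent to peer $i$ as his hint $h_i$. For constructions, we treat the assignments independently. An *instance* consists of $l$, $x$, and the pairs $(w_i,\theta_i)$. Table I collects the notation.

TABLE I. NOTATION FOR ONE ASSIGNMENT

| Notation | Description |
|---|---|
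| $\lambda_i=\dfrac{x(1-\theta_i)}{(1-x)\theta_i}$ | persuasion level of peer $i$ |
| $y_i=\min\{1,\lambda_i\}$ | largest probability that $i$ works, given no check |
| $v^*$ | optimal value with private hints |
| $v^{\rm pub}$ | optimal value when all graders receive the same hint |
| $T_i$ | peers whose hints are seen by $i$, including $i$ |

For any $x$, every positive vector $(\lambda_i)$ arises from suitable thresholds. We therefore specify examples by $(w_i,\lambda_i)$.

## IV. Problem Analysis

### A. Achievable Effort

A peer's *view* consists of the hints that he sees. He is diligent exactly when the likelihood ratio $d\mathbb P_1/d\mathbb P_0$ of his view is at least $1/\lambda_i$. Hence, if an event $A$ is determined by a view, and the posterior given that view is at least $\theta_i$ on $A$, then

$$\mathbb P_0(A)\le\lambda_i\,\mathbb P_1(A). \tag{2}$$

**Proposition 1 ([8], [9]):** $v^*$ is the maximum of $\mathbb Ef(S)$ over random sets $S$ with $\mathbb P(i\in S)\le y_i$ for all $i$.

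*Proof:* By (2), the diligent set satisfies these constraints under $\mathbb P_0$. Conversely, let $S^*$ be a maximizer, drawn independently of the check. Send $\sigma_i=1$ if the assignment is checked or $i\in S^*$, and send $\sigma_i=0$ otherwise. Then $\mathbb P_0(\sigma_i=1)\le\lambda_i\mathbb P_1(\sigma_i=1)$, so a peer who learns only that $\sigma_i=1$ is diligent. □

We call $\sigma_1,\dots,\sigma_l$ the *optimal recommendations*.

### B. Sampling the Diligent Set

The function $f$ is not submodular. One, two, and three peers with the same $w<1$ have values $w$, $w$, and $(3w-w^3)/2>w$. Nevertheless, it satisfies the following bounds, which are proved in the Appendix.

**Proposition 2:**

1) Let $Q_1,\dots,Q_m$ be a random partition of $[l]$ into identically distributed parts. Then $\mathbb Ef(S\cap Q_1)\ge f(S)/m$ for every fixed $S$.

2) Partition $[l]$ into groups of size at most two. Let $Q$ contain at most one member of each group, independently across groups, and let $\mathbb P(i\in Q)=\alpha\le1/2$ for all $i$. Then $\mathbb Ef(S\cap Q)\ge\alpha f(S)$ for every fixed $S$.

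3) Let $S$ be any random set and let $0<\tau\le1$. If $Q$ contains each $i$ independently with probability at least $\tau\,\mathbb P(i\in S)$, then $\mathbb Ef(Q)\ge(1-e^{-\tau})\,\mathbb Ef(S)$.

### C. Inefficiency of SC Without Hints

The *uniform instance* has $w_i=1$ and $\lambda_i=1/l$ for all $i$. For a common threshold $\theta$, this corresponds to

$$x=\frac{\theta}{l-(l-1)\theta}. \tag{3}$$

Taking $S^*$ to be a uniformly random singleton gives $v^*=1$, so there are no errors.

For example, let $l=8$ and $\theta=0.2$. Hints give perfect accuracy with budget $n/33$. Without hints, assignment $j$ has accuracy at most $1/2+x_j/(2\theta)$. Every OptSC policy with that budget therefore has average accuracy at most $19/33<0.58$.

## V. The Gain From Private Hints

### A. Saving in Budget

**Theorem 1:** In every PGS with load $l$, the accuracy of any mechanism with budget $K$ is matched by an OptSC policy with budget at most $lK+1$. For every $l$, the factor $l$ cannot be reduced.

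*Proof:* We first replace the hints for one assignment by a publicly announced random checking probability $X$. If $x\in\{0,1\}$, take $X=x$. Otherwise, let $m(S)$ be the probability that the assignment is unchecked and has diligent set $S$. Put $\theta_S=\max_{i\in S}\theta_i$, with $\theta_\emptyset=0$. By (2),

$$B:=\sum_Sm(S)\frac{\theta_S}{1-\theta_S}\le\sum_i\frac{\theta_i}{1-\theta_i}\sum_{S\ni i}m(S)\le lx .$$

Let $Z=1+(l-1)x$. For each $S$, choose $X=\theta_S$ with probability $m(S)/((1-\theta_S)Z)$. Choose $X=1$ with probability $(lx-B)/Z$. These probabilities sum to one, because $\sum_Sm(S)/(1-\theta_S)=1-x+B$. Moreover, $\mathbb EX=lx/Z\le lx$.

When $X=\theta_S$, all members of $S$ work. The expected error is thus at most

$$\frac1{2Z}\sum_Sm(S)(1-f(S)),$$

which is the original error divided by $Z\ge1$.

To remove the randomization, consider the linear program that chooses, for each $j$, a distribution on $\{0,1\}\cup\{\theta_{ij}\}_i$. It minimizes the total expected error subject to expected budget at most $lK$. There are $n+1$ constraints besides nonnegativity, so a basic optimal solution randomizes on at most one assignment. Check that assignment with probability one. This does not increase the error and adds at most one to the budget.

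For tightness, let every assignment be the uniform instance. Hints give zero error with $K=nx$. Without hints, zero error requires budget $n\theta=(l-(l-1)\theta)K$ by (3). Take $\theta$ small and then $n$ large. □

### B. Gain for Given Reliabilities

The gain does not depend on having perfect peers.

**Theorem 2:** Number the graders so that $\theta_1\le\dots\le\theta_l$, and let

$$\Gamma=\sum_{i=1}^l\frac{w_i}{f([i])}\le l .$$

Then $v^*\le\Gamma v^{\rm pub}$. For any $w_1,\dots,w_l$ and $x$, equality holds for some nondecreasing thresholds. If $w_1\le\dots\le w_l$, then $\Gamma\ge\sqrt l$.

*Proof:* Send a public alert always when checking, and with probability $y_i$ otherwise. On this alert all peers in $[i]$ work, so $v^{\rm pub}\ge y_if([i])$. Subadditivity gives $v^*\le\sum_iw_iy_i\le\Gamma v^{\rm pub}$.

For equality, take $\lambda_i=\delta/f([i])$, with $\delta>0$ so small that $\sum_i\lambda_i\le1$. Choosing $S=\{i\}$ with probability $\lambda_i$ gives value $\delta\Gamma$. Under a public hint, the diligent set is empty or a prefix $[i]$. By (2),

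$$v^{\rm pub}\le\sum_if([i])\lambda_i\,\mathbb P_1(S=[i])\le\delta .$$

Finally, if the $w_i$ are nondecreasing, (1) gives $f([i])\le w_i\sqrt i$. Hence $\Gamma\ge\sum_ii^{-1/2}\ge\sqrt l$. □

## VI. Leaked Hints

A *leak pattern* gives each peer $i$ a set $T_i\ni i$. He sees the hints of the peers in $T_i$, knows whose they are, and best responds. The pattern is independent of the check and the hints. In a *coalition pattern*, the graders are partitioned into groups, and $T_i$ is the group of $i$.

The *retention* of a class of patterns is

$$\inf_{\text{instances}}\ \sup_{\text{mechanisms}}\ \min_{\text{patterns in the class}}\ \frac{v}{v^*},$$

where $v^*$ is the leak-free optimum at the same $x$. Thus, the instructor knows the class but not the pattern. Throughout, $1\le k<l$.

### A. Exactly $k$ Leaks

Algorithm 1 ensures that any $k+1$ hints together disclose exactly one recommendation.

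> **Algorithm 1: Secret-Shared Hints**
>
> 1. Draw the check and the optimal recommendations $\sigma_1,\dots,\sigma_l$.
> 2. For each $T\subseteq[l]$ with $|T|=k+1$, draw an independent uniform bijection $\pi_T:T\to[k+1]$. Announce its *owner* $o(T)=\pi_T^{-1}(1)$.
> 3. For each such $T$, use fresh randomness to draw $k+1$ bits uniformly, subject to their sum modulo two being $\sigma_{o(T)}$. Give one bit to each member of $T$.

For the converse, call a random pattern *balanced* if, for each nonempty $T$, the probability $\mathbb P(T_i=T)$ is the same for all $i\in T$. Every fixed coalition pattern is balanced. So is the pattern in which each peer sees $k$ uniformly chosen others.

**Theorem 3:**

1) On every instance, Algorithm 1 has value at least $v^*/(k+1)$ under every pattern with all $|T_i|=k+1$.

2) For every $l$, $x$, and $\varepsilon\in(0,1)$, there is an instance on which every mechanism, under every balanced random pattern, has expected value at most

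$$\frac{v^*}{1-\varepsilon}\cdot\frac1l\sum_{i=1}^l\mathbb E\frac1{|T_i|}. \tag{4}$$

Consequently, the retention for exactly $k$ leaks per peer is $1/(k+1)$.

*Proof:* *1) Guarantee:* Peer $i$ sees all the bits made for $T_i$. For any other set $T$, he misses at least one bit, so the bits that he sees are uniform and independent of the check, the recommendations, and the other sets' bits. Apart from independent noise, he therefore learns only $\sigma_{o(T_i)}$. In particular, he works if $o(T_i)=i$ and $\sigma_i=1$.

Let $Q_a=\{i:\pi_{T_i}(i)=a\}$. These $k+1$ sets partition $[l]$ and are independent of $S^*$. They are identically distributed, because shifting the values of all the bijections cyclically preserves their joint law. When there is no check, all of $S^*\cap Q_1$ works. Proposition 2(1) gives the claim.

*2) Impossibility:* Take $w_i=\varepsilon^{l-i}$ and $\lambda_i=\delta/w_i$, with $\delta>0$ so small that $\sum_i\lambda_i\le1$. Choosing $S=\{i\}$ with probability $\lambda_i$ gives value $l\delta$. This is optimal by subadditivity, so $v^*=l\delta$.

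Fix a mechanism and a nonempty set $T$. For $i\in T$, let $D_{i,T}$ be the event that the posterior given the hints of $T$ is at least $\theta_i$. Let $A_i$ be the event that $i$ is the largest index in $T$ for which $D_{i,T}$ occurs. These events are disjoint and determined by the hints of $T$. Since $\sum_{t\le i}w_t\le w_i/(1-\varepsilon)$, inequality (2) gives

$$\sum_{i\in T}w_i\mathbb P_0(D_{i,T})\le\sum_{i\in T}\frac{w_i}{1-\varepsilon}\mathbb P_0(A_i)\le\frac{\delta}{1-\varepsilon}\sum_{i\in T}\mathbb P_1(A_i)\le\frac\delta{1-\varepsilon}.$$

Write $\mu_T=\mathbb P(T_i=T)$ for $i\in T$. By subadditivity, the expected value is at most

$$\sum_T\mu_T\sum_{i\in T}w_i\mathbb P_0(D_{i,T})\le\frac{\delta}{1-\varepsilon}\sum_T\mu_T=\frac\delta{1-\varepsilon}\sum_i\mathbb E\frac1{|T_i|}.$$

This is (4). For the last claim, let each peer see $k$ uniformly chosen others. Some fixed pattern does no better than the average, and we let $\varepsilon\to0$. □

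Bound (4) holds even if the instructor knows the coalitions. For coalitions of a known common size, not knowing their membership therefore costs nothing in the worst case.

Part 1 applies to any monotone subadditive objective. Part 2 also applies to the additive objective $\sum_{i\in S}w_i$. In the $k$-broadcast model of [12], a uniformly random set of $k$ hints becomes public. That pattern is balanced, with $\sum_i1/|T_i|=(l+1)/(k+1)$. Hence (4) gives a loss of $\Omega(k)$ there without any restriction on the scheme.

### B. One-Bit Recommendations

A mechanism is *direct* if each hint is one bit and a peer who sees only his own bit works whenever it is 1. Without leaks, direct mechanisms are optimal by Proposition 1. Define

$$\kappa_k=\frac{k^k}{(k+1)^{k+1}}=\max_{0\le t\le1}t(1-t)^k .$$

**Theorem 4:** If only direct mechanisms are allowed, the retention is $\kappa_k$, both for exactly $k$ and for at most $k$ leaks per peer.

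*Proof:* *1) Guarantee:* This direction uses the subsampling scheme of [12]. Let $t=1/(k+1)$, and draw independent bits $a_i$ with mean $t$. When checking, send $a_i$. Otherwise, with probability $(1-t)^k$ send $a_i\sigma_i$ to each $i$, and with the remaining probability send all zeros.

Consider a view of peer $i$ whose ones are exactly on a set $U\ni i$. Its probability is at least $t^{|U|}(1-t)^k$ under $\mathbb P_1$, and at most $y_it^{|U|}(1-t)^k$ under $\mathbb P_0$. Thus, he works whenever his bit is 1. Applying Proposition 2(1) to a uniformly random coloring with $k+1$ colors gives value at least $(1-t)^ktv^*=\kappa_kv^*$.

*2) Impossibility:* Put $s=k+1$. Take the uniform instance with $l>s+1$ divisible by $s$, and split the graders uniformly at random into coalitions of size $s$. The value is the probability that some coalition works, given no check.

Let $N$ be the number of ones sent. Directness and (2) give $\mathbb P_0(h_i=1)\le1/l$, so $\mathbb E_0N\le1$. We distinguish three kinds of view.

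*Case 1 (no ones):* This view has $\mathbb P_0$-probability at least $1-s/l>1/l$. By (2), the coalition does not work on it.

*Case 2 (at least two ones):* Two given peers share a coalition with probability at most $s/l$. Given the hints, some coalition has two ones with probability at most

$$\min\{1,N^2s/l\}\le N\sqrt{s/l}.$$

This case contributes at most $\sqrt{s/l}$ to the value.

*Case 3 (exactly one 1):* Given the hints, a sample of $s$ peers drawn with replacement contains exactly one 1 with probability at most $s\kappa_k$. Sampling without replacement changes this by at most $s^2/l$. By (2), the $l/s$ coalitions together contribute at most

$$\frac ls\cdot\frac1l\left(s\kappa_k+\frac{s^2}l\right)=\kappa_k+\frac sl .$$

Some partition therefore has value at most $\kappa_k+2\sqrt{s/l}$. Since $v^*=1$, letting $l\to\infty$ completes the proof. □

For exactly $k$ leaks, secret sharing thus improves the best direct guarantee by the factor $(1+1/k)^k$, which increases from 2 toward $e$.

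### C. Coalitions of Unknown Size

Algorithm 1 tells an isolated peer nothing. Serving isolated peers requires hints that can be read alone, and a coalition can read several of these at once. The next theorem resolves this conflict exactly for pairs.

**Theorem 5:** The retention for coalition patterns with groups of size at most two is $\sqrt2-1$. For groups of size at most $2m$, where $m\ge1$, it is at most $(\sqrt2-1)/m$.

*Proof:* *1) Guarantee:* Let $\alpha=\sqrt2-1$. Publicly mark each peer as *open*, independently with probability $\alpha$. Send $\sigma_i$ to each open peer $i$. For every pair of peers who are both not open, choose an independent uniform owner and share his recommendation between them as in Algorithm 1.

Let $Q$ be the set of peers whose coalition receives their recommendation and no other. An isolated peer is in $Q$ with probability $\alpha$. A member of a pair is in $Q$ if he alone is open, or if neither is open and he is the owner. This has probability

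$$\alpha(1-\alpha)+\frac{(1-\alpha)^2}2=\frac{1-\alpha^2}2=\alpha .$$

The set $Q$ is independent of $S^*$ and satisfies the conditions of Proposition 2(2). All of $S^*\cap Q$ works when there is no check, so the value is at least $\alpha v^*$.

*2) Impossibility:* Take the uniform instance with $l=mL$ and $L$ even. Divide the graders into $L$ blocks of size $m$, and fix any mechanism. Let $A_b$ be the event that the posterior given the hints of block $b$ reaches the common threshold. Let $N$ count these events, and put $t=\mathbb E_1N/L\in[0,1]$. By (2),

$$\mathbb E_0N\le t/m. \tag{5}$$

If the blocks are the coalitions, the value is therefore at most $t/m$.

Now merge the blocks in pairs along a uniformly random perfect matching. Given the hints, the probability that $A_b\cap A_{b'}$ occurs for some matched pair is at most

$$\min\left\{1,\frac{N(N-1)}{2(L-1)}\right\}\le\frac N{\sqrt L}.$$

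By (5), this event contributes at most $1/(m\sqrt L)$ to the value.

For a matched pair $b,b'$, consider the event that it works but $A_b\cap A_{b'}$ fails. This event is determined by the pair's view. By (2), its $\mathbb P_0$-probability is at most $(1-\mathbb P_1(A_b\cap A_{b'}))/l$. The average of $\mathbb P_1(A_b\cap A_{b'})$ over all pairs is

$$\frac{\mathbb E_1[N(N-1)]}{L(L-1)}\ge\mathbb E_1\frac{N^2}{L^2}-\frac1L\ge t^2-\frac1L .$$

Summing over the $L/2$ matched pairs shows that some matching has value at most

$$\frac1m\left(\frac{1-t^2}2+\frac2{\sqrt L}\right).$$

Finally, $\min\{t,(1-t^2)/2\}\le\sqrt2-1$ for all $t\in[0,1]$. Let $L\to\infty$. □

For coalitions of at most two, direct mechanisms retain $1/4$ and arbitrary mechanisms retain $\sqrt2-1$. Knowing that every coalition has exactly two members raises this to $1/2$.

## VII. Unknown Reliability and Cost

We return to hints that do not leak, with $x$ given. When choosing the hints, the instructor knows nothing about the reliabilities. For each $i$, she knows only an interval containing $\theta_i/(1-\theta_i)$, whose endpoints have ratio at most $R\ge1$. Aggregation uses the true reliabilities, and the benchmark $v^*$ uses all the true parameters.

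**Theorem 6:** Let $\tau=1/(1+\ln R)$. In this setting, some mechanism has value at least $(1-e^{-\tau})v^*$ for all admissible parameters. For every $R$, no larger constant can be guaranteed over all loads and intervals.

*Proof:* *1) Guarantee:* The instructor knows that $y_i\in[a_i,b_i]$, where $0<a_i\le b_i\le\min\{1,Ra_i\}$. She draws the hints independently given the checking decision.

Under $\mathbb P_0$, the hint $h_i$ has mass $\tau a_i$ at $a_i$, density $\tau$ on $(a_i,b_i]$, and its remaining mass at $\infty$. Under $\mathbb P_1$, it has mass $\tau$ at $a_i$, density $\tau/h$ on $(a_i,b_i]$, and its remaining mass at 0. These are probability laws, since $\tau b_i\le1$ and $\tau(1+\ln(b_i/a_i))\le1$.

The likelihood ratio of $h_i$ is $1/h_i$, so peer $i$ works whenever $h_i\le y_i$. Under $\mathbb P_0$, this has probability $\tau y_i\ge\tau\,\mathbb P(i\in S^*)$. Apply Proposition 2(3).

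*2) Impossibility:* Let every $\lambda_i$ be known to lie in $[b/R,b]$, with $b<1$, and fix a mechanism. Let $\Lambda_i$ be the likelihood ratio of $h_i$, so that $\mathbb E_0\Lambda_i\le1$. Define

$$g(\lambda)=\frac1l\sum_i\mathbb P_0(\Lambda_i\ge1/\lambda).$$

Integrating the tails of the $\Lambda_i$ gives

$$1\ge\frac{g(b)}b+\int_{1/b}^{R/b}g(1/u)\,du .$$

If $g(\lambda)>\tau\lambda$ throughout $[b/R,b]$, the right side exceeds $\tau(1+\ln R)=1$. Hence $g(\lambda)\le\tau\lambda$ for some $\lambda$ in this interval. Give every peer this level.

Let $m=\lceil1/\lambda\rceil\le R/b+1$. Choose a uniformly random set $H$ of $m$ peers. Set $w_i=1$ on $H$ and $w_i=l^{-2}$ elsewhere. Recommending a uniform member of $H$ is feasible, so $v^*=1$.

The mechanism's diligent set $S$ does not depend on $H$, and $\mathbb E_0|S|/l\le\tau\lambda$. Comparing with sampling with replacement and applying Jensen's inequality gives

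$$\mathbb P_0(S\cap H=\emptyset)\ge\mathbb E_0(1-|S|/l)^m-\frac{m^2}l\ge(1-\tau\lambda)^m-\frac{m^2}l .$$

On this event, $f(S)\le1/l$. For some $H$, the value is therefore at most

$$1-(1-\tau\lambda)^{\lceil1/\lambda\rceil}+\frac{m^2+1}l .$$

Let $l\to\infty$ and then $b\to0$. The bound tends to $1-e^{-\tau}$, uniformly over $\lambda\in[b/R,b]$. □

With known thresholds, the constant is $1-1/e$. It tends to zero as $R\to\infty$. Thus, when no cost intervals are known, as in [1, Sec. VI-B], hints chosen without further information cannot guarantee any positive fraction of $v^*$.

## VIII. Conclusion

With the rewards of OptSC and checks drawn before grading, private hints save at most a factor of $l$ in budget, up to one check, and this factor is tight. For fixed checking probabilities, we determined the exact fraction of the optimal value that survives exactly $k$ leaks, unknown coalitions of size at most two, and uncertain peer parameters.

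The results have three limitations. First, the mechanisms need commitment, and they meet the budget in expectation. Those of Sections VI and VII also need idle peers to abstain and reliabilities to be available for aggregation. Second, Algorithm 1 needs the exact number of leaks and sends $\binom{l-1}{k}$ private bits to each peer. Third, for coalitions of unknown size at most $s\ge3$, we have not determined the exact retention. Theorems 3–5 place it between $1/(es)$ and $1/s$, and at most $2(\sqrt2-1)/s$ for even $s$. Closing this gap remains open.

## Appendix: Proof of Proposition 2

*Part 1:* Subadditivity gives $f(S)\le\sum_af(S\cap Q_a)$. Take expectations.

The other parts use the Fourier representation of the minimum of two numbers, which is known from kernel methods [16]. Let $U$ be a standard Cauchy variable. For $w_i<1$, put $\beta_i=\operatorname{artanh}w_i$ and

$$\phi_i=\sqrt{1-w_i^2}\,\cos(\beta_iU).$$

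Put $\phi_i=0$ if $w_i=1$. Then $\phi_i\in[-1,1]$, and we claim that

$$f(S)=1-\mathbb E_U\prod_{i\in S}\phi_i . \tag{6}$$

This is clear if $S$ contains a perfect peer. Otherwise, a grade vector $z$ has probability $2^{-|S|}e^{\pm\beta\cdot z}\prod_{i\in S}\sqrt{1-w_i^2}$ under quality $\pm1$. Summing the smaller of these two probabilities gives

$$1-f(S)=2^{-|S|}\sum_ze^{-|\beta\cdot z|}\prod_{i\in S}\sqrt{1-w_i^2}.$$

Now use $e^{-|a|}=\mathbb E_U\cos(aU)$ and average over $z$ to obtain (6).

We also use

$$1-\prod_it_i\le\sum_i(1-t_i)\qquad(t_i\in[-1,1]), \tag{7}$$

which follows by induction from $(1-s)(1-t)\ge0$.

*Part 2:* Fix $U$, and let $\psi(t)=1-\alpha(1-t)$. This function is nonnegative on $[-1,1]$, and there

$$\psi(st)-\psi(s)\psi(t)=\alpha(1-\alpha)(1-s)(1-t)\ge0. \tag{8}$$

For one group, let $s,t$ be the values $\phi_i$ of its members in $S$, using 1 for a missing member. This group contributes the factor $1-\alpha(2-s-t)$ to $\mathbb E_Q\prod_{i\in S\cap Q}\phi_i$. By (7), the factor is at most $\psi(st)$. It is also at least $-\psi(st)$, because

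$$1-\alpha(2-s-t)+\psi(st)=2-\alpha\bigl(4-(1+s)(1+t)\bigr)\ge0 .$$

Multiplying absolute values over the groups and applying (8) gives

$$\mathbb E_Q\prod_{i\in S\cap Q}\phi_i\le\psi\Bigl(\prod_{i\in S}\phi_i\Bigr).$$

Average over $U$ and use (6).

*Part 3:* Any random variables $X_i\in[-1,1]$, however dependent, satisfy

$$\prod_i\mathbb EX_i\le\exp\Bigl(\mathbb E\prod_iX_i-1\Bigr). \tag{9}$$

This is immediate if the left side is nonpositive. Otherwise, an even number of the means are negative. Negating the corresponding variables changes neither side, so we may assume that all means are positive. Then $\prod_i\mathbb EX_i\le\exp(-\sum_i(1-\mathbb EX_i))$, and (7) gives (9).

By monotonicity, assume that $\mathbb P(i\in Q)=\tau\,\mathbb P(i\in S)$. Let $S'$ equal $S$ with probability $\tau$, independently of $S$, and be empty otherwise. Fix $U$, and set $X_i=\phi_i$ for $i\in S'$ and $X_i=1$ otherwise. With $\chi=\mathbb E_S\prod_{i\in S}\phi_i$, inequality (9) becomes

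$$\mathbb E_Q\prod_{i\in Q}\phi_i\le e^{\tau(\chi-1)}=e^{-\tau}\sum_{m\ge0}\frac{\tau^m}{m!}\chi^m .$$

By (6),

$$\mathbb Ef(Q)\ge e^{-\tau}\sum_{m\ge1}\frac{\tau^m}{m!}\bigl(1-\mathbb E_U\chi^m\bigr).$$

Again by (6), $1-\mathbb E_U\chi^m$ is the expected value of $f$ on a panel made of $m$ independent copies of $S$, with repeated peers replaced by independent graders of the same reliability. This panel contains the first copy, so its expected value is at least $\mathbb Ef(S)$. Summing over $m\ge1$ proves the claim. □
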